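# A short proof of bounded regret for Counterfactual UCB with linear contextual rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who explores a bandit alone typically pays logarithmic regret. Kang and Kumar showed that heterogeneous agents with linear rewards and known feature vectors can each have bounded expected regret under Counterfactual UCB (CFUCB), provided that every arm is optimal for enough agents. How much analysis does this result need? In this paper, we derive it from one union bound, the pigeonhole principle and Markov's inequality. The proof treats sub-Gaussian and exponential inter-arrival times together. It retains the $O(1/n^2)$ bound on the probability that an agent's $n$th pull is non-optimal.

**Keywords:** Multi-agent bandit, Counterfactual UCB, Bounded regret, Pigeonhole principle

## 1. Introduction

In the classical bandit problem, a consistent policy must keep returning to inferior arms, so its regret grows without bound [Lai and Robbins (1985)]. A population of agents with different tastes can escape this, because one agent's inferior arm is another agent's favorite. The CFUCB algorithm of [Kang and Kumar (n.d.)] exploits this for agents who arrive by renewal processes. The main result of that paper, stated in its Theorems 6 and 7, is that every agent has bounded expected regret.

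The original proof first bounds each agent's non-optimal pulls logarithmically. This gives an implicit inequality between two random arrival counts, which is inverted with the Lambert $W$-function. The outcome is integrated against the law of a counting process, and then against the law of an arrival time. Both integrations are carried out separately for the two arrival models.

In this paper, we prove the same result without the implicit inequality, the inversion, the integrations or the division into cases. The proof consists of Lemmas 2–4 and Theorem 5. The only concentration result it quotes is the tail bound for an average of independent sub-Gaussian variables.

The main idea is to study an agent's $n$th pull through a single deterministic sample size $r$, a small multiple of $n$. Outside an unlikely event, an arm chosen on the strength of $r$ samples is optimal for the agent who chooses it. We use this fact twice. Any agent with more than $r$ times as many pulls as there are arms has chosen some arm an $(r+1)$th time, so that arm is its optimal one. Once all agents have done so, every counterfactual estimate rests on $r$ samples, so whichever arm is chosen at the $n$th pull is optimal. It remains only to check that no agent is far behind, which is a comparison of two sums of fixed lengths.

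## 2. The problem setting

We use the model of [Kang and Kumar (n.d.)]. There is a finite set $A$ of agents and a finite set $M$ of arms, with $|M|\ge2$. Agent $j$ has a known feature vector $\alpha^{(j)}\in\mathbb R^d$, and any $d$ of these vectors are linearly independent. Arm $m$ has an unknown feature vector $\beta_m\in\mathbb R^d$.

The $k$th pull of arm $m$ by agent $j$ yields a reward $X^{(j)}_{m,k}$ with mean $\mu^{(j)}_m=\langle\alpha^{(j)},\beta_m\rangle$. For each $j$ and $m$, these rewards are independent and sub-Gaussian with proxy variance $\sigma^2$. The average $\overline X^{(j)}_{m,s}$ of the first $s$ of them therefore satisfies
$$P\big(|\overline X^{(j)}_{m,s}-\mu^{(j)}_m|>x\big)\le 2e^{-sx^2/(2\sigma^2)},\qquad x\ge 0. \tag{1}$$

The agents arrive by independent renewal processes and pull one arm per arrival. Agent $j$ arrives for the $n$th time at $S^{(j)}_n=Y^{(j)}_1+\dots+Y^{(j)}_n$. Its inter-arrival times $Y^{(j)}_k$ are i.i.d., nonnegative and not almost surely zero, and their law may depend on $j$. We assume that, for some $\lambda>0$,
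$$E\big[e^{\lambda Y^{(j)}_1}\big]<\infty,\qquad\forall j\in A. \tag{2}$$
Sub-Gaussian inter-arrival times satisfy (2) for every $\lambda$. Exponential ones satisfy it for every $\lambda$ below the smallest rate. Thus (2) covers both original arrival models.

Each agent $j$ has a unique optimal arm $m_j^*$. Writing $m_j(n)$ for the arm it pulls at its $n$th arrival, its regret is
$$Regret^{(j)}(T):=\sum_{n:\,S_n^{(j)}\le T}\big(\mu^{(j)}_{m_j^*}-\mu^{(j)}_{m_j(n)}\big).$$
Let $A_m:=\{j\in A: m_j^*=m\}$. As in the original result, we assume that
$$|A_m|\ge d+1,\qquad\forall m\in M. \tag{3}$$

Kang and Kumar also show that (3) is likely in a large population. The regret analysis does not use this fact. We record it, with one unneeded term of their hypothesis dropped, and prove it in Appendix A.

**Theorem 1** (Kang and Kumar). *Let $\eta>0$ and $0<\epsilon<1$, and let the arms $m_j^*$ be independent and uniform on $M$. Then (3) holds with probability at least $1-\epsilon$ whenever*
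$$|A|\ge |M|d+\max\Big\{\eta|M|d,\ \frac{2(1+\eta)}{\eta}|M|\log\frac{|M|}{\epsilon}\Big\}.$$

## 3. Construction of the confidence bounds

Consider the $n$th arrival of agent $j$. Let $N^{(i)}_m$ be the number of pulls of arm $m$ that agent $i$ has completed so far, and let $\overline X^{(i)}_m$ be their average reward.

Call an agent a *leader* for arm $m$ if at most $d$ agents have pulled $m$ strictly more often. There are at least $d+1$ leaders. Choose any set $E$ of $d$ leaders other than $j$, and write $\alpha^{(j)}=\sum_{i\in E}a_i\alpha^{(i)}$. Then $\mu^{(j)}_m=\sum_{i\in E}a_i\mu^{(i)}_m$. The counterfactual mean and its sample size are
$$\widehat X^{(j)}_m:=\sum_{i\in E}a_i\overline X^{(i)}_m,\qquad \widehat N^{(j)}_m:=\min_{i\in E}N^{(i)}_m .$$
The two widths of [Kang and Kumar (n.d.)] are
$$w^{(j)}_m:=\sqrt{\frac{\log n}{N^{(j)}_m}},\qquad \widehat w^{(j)}_m:=\Big(\sum_{i\in E}|a_i|\Big)\sqrt{\frac{\log (n/d)}{\widehat N^{(j)}_m}}, \tag{4}$$
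and the *index* of arm $m$ is
$$\widetilde{ucb}^{(j)}_m:=\min\big(\overline X^{(j)}_m+w^{(j)}_m,\ \widehat X^{(j)}_m+\widehat w^{(j)}_m\big). \tag{5}$$
An entry of (5) that is undefined, because its sample size is zero or its logarithm is negative, is read as $+\infty$.

We need three constants. Let $\Delta>0$ be the smallest gap $\mu^{(j)}_{m_j^*}-\mu^{(j)}_m$ over all $j$ and all $m\ne m_j^*$. Let $c\ge1$ bound $\sum_{i\in E}|a_i|$ over the finitely many choices of $j$ and $E$. Put $\delta:=\Delta/(4c)$.

For an integer $r\ge d$, define the event
$$V_r:=\Big\{\,|\overline X^{(i)}_{m,s}-\mu^{(i)}_m|\le\delta+\sqrt{\log(r/d)/s}\quad\text{for all } i\in A,\ m\in M,\ s\ge1\Big\}.$$
It involves neither the arrivals nor the algorithm. The slack $\delta$ lets us sum over all sample sizes at constant cost, a device taken from [Lattimore and Szepesvári (2020), Chapter 8].

**Lemma 2.** $\displaystyle P(V_r^c)\le \frac{4\sigma^2|A||M|}{\delta^2}\Big(\frac dr\Big)^{1/(2\sigma^2)}.$

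**Proof.** By (1), the union bound and the inequality $(x+y)^2\ge x^2+y^2$ for $x,y\ge0$,
$$P(V_r^c)\le 2|A||M|\sum_{s\ge1}\exp\Big(-\frac{s\delta^2+\log(r/d)}{2\sigma^2}\Big).$$
Now use $\sum_{s\ge1}e^{-sx}\le 1/x$ for $x>0$. ∎

## 4. The Counterfactual UCB algorithm

Arrivals are served in time order, and all ties are broken arbitrarily.

> **Algorithm 1: CFUCB** [Kang and Kumar (n.d.)]
>
> Whenever an agent $j$ arrives:
> 1. Compute the index (5) of every arm.
> 2. Let $j$ pull an arm with the largest index.
> 3. Record the reward for use by all agents.

The original pseudocode prints $\arg\min$ in the selection step. This is a misprint: the original analysis uses $\arg\max$, as we do.

### 4.1 Analysis of CFUCB

The next two lemmas are deterministic. In both, $r$ and $n$ are positive integers with
$$r\ge d,\qquad r>\delta^{-2}\log n,\qquad q:=|M|r+1<n. \tag{6}$$
Lemma 3 says that a pull supported by $r$ samples of either kind is optimal. All proofs for this section are in Appendix A.

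**Lemma 3.** *Assume (6) and let $V_r$ hold. Suppose that an agent $j$ pulls arm $m$ at its $\ell$th arrival, where $r\le\ell\le n$. If $N^{(j)}_m\ge r$ or $\widehat N^{(j)}_m\ge r$ at that arrival, then $m=m_j^*$.*

The pigeonhole principle supplies these samples as soon as every agent has arrived $q$ times.

**Lemma 4.** *Assume (6) and let $V_r$ hold. If $S^{(i)}_q<S^{(j)}_n$ for all $i\ne j$, then $m_j(n)=m_j^*$.*

Taking $r$ proportional to $n$ gives the main theorem.

**Theorem 5.** *Assume (2) and (3). Under CFUCB, every agent $j$ satisfies*
$$P\big(m_j(n)\ne m_j^*\big)=O\big(n^{-1/(2\sigma^2)}\big). \tag{7}$$
*In particular, if $\sigma^2\le1/4$, then*
$$P\big(m_j(n)\ne m_j^*\big)=O(1/n^2)\qquad\text{and}\qquad\sup_T E\big[Regret^{(j)}(T)\big]<\infty. \tag{8}$$
*For arbitrary $\sigma$, (8) holds when both widths in (4) are multiplied by $2\sigma$.*

Statement (8) is the result of Theorems 6 and 7 of [Kang and Kumar (n.d.)]. There the $O(1/n^2)$ rate is stated for an auxiliary integral, whose role is to bound the probability of a non-optimal $n$th pull. Here that probability is bounded directly.

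The normalization $\sigma^2\le1/4$ is implicit in the original paper, which derives the widths (4) from Hoeffding's bound $e^{-2sx^2}$. By (7), those widths in fact give bounded regret for all $\sigma^2<1/2$. The next proposition, which is not needed for Theorem 5, shows that the normalization cannot be dropped.

**Proposition 6.** *Let all rewards be independent Gaussians of variance $\sigma^2$, and use the unscaled widths (4). Then the $O(1/n^2)$ rate fails if $\sigma^2>1/4$, and the expected regret is unbounded if $\sigma^2>1/2$.*

## 5. Concluding remarks

This paper obtains the bounded regret of CFUCB by applying one deterministic fact twice, first to an agent's own samples and then to borrowed ones. Because $V_r$ covers all agents and sample sizes at once, it also settles two points that the original argument passes over. Lemmas 2 and 3 there apply Hoeffding's inequality at adaptively chosen sample sizes. Lemma 4 there needs other agents' confidence intervals to be valid at earlier times, which the event conditioned on in its Lemma 5 does not ensure.

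The closest work is [Kang and Kumar (n.d.)]. The model, the algorithm, the theorem and the insight that (3) makes the leaders well sampled all belong to it. The later paper [Kang and Kumar (2023)] adds synthetic controls, users who opt out and a more general arrival condition, which we do not treat. It retains the Lambert $W$-function and the integration over arrival times.

Bounded regret under diverse contexts is also known for LinUCB-type algorithms with i.i.d. contexts [Hao et al. (2020); Wu et al. (2020); Papini et al. (2021)]. Free exploration among heterogeneous agents is studied in [Wang et al. (2023)]. These results concern other algorithms, and we use none of them.

The individual tools are not new. Lemma 3 is the usual optimism comparison [Auer et al. (2002)], and it corresponds to Lemma 8 of the original paper. That the most played arm of UCB is optimal with high probability is shown in [Bubeck et al. (2008)]. A related pigeonhole step gives bounded regret for a single agent in structured bandits [Lattimore and Munos (2014)]. Proposition 6 is an instance of the known sensitivity of UCB to underestimated variance [Fan and Glynn (2021)]. Our contribution is to arrange these tools around one deterministic sample size, so that no analysis of the counting processes is needed.

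Lemmas 2–4 use no distributional property of the arrivals. Future work on dependent or non-stationary arrivals therefore needs only a bound on $P(S^{(i)}_q\ge S^{(j)}_n)$.

## References

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Sébastien Bubeck, Rémi Munos, and Gilles Stoltz. Pure exploration for multi-armed bandit problems. arXiv:0802.2655, 2008.

Lin Fan and Peter W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Botao Hao, Tor Lattimore, and Csaba Szepesvári. Adaptive exploration in linear contextual bandit. In *International Conference on Artificial Intelligence and Statistics*, 2020.

Hyunwook Kang and P. R. Kumar. Bounded regret in multi-agent bandit settings with linear contextual rewards. Manuscript, n.d.

Enoch Hyunwook Kang and P. R. Kumar. Bounded (O(1)) regret recommendation learning via synthetic controls oracle. arXiv:2301.12571, 2023.

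Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

Tor Lattimore and Rémi Munos. Bounded regret for finite-armed structured bandits. *Advances in Neural Information Processing Systems*, 27, 2014.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Matteo Papini, Andrea Tirinzoni, Marcello Restelli, Alessandro Lazaric, and Matteo Pirotta. Leveraging good representations in linear contextual bandits. arXiv:2104.03781, 2021.

Xuchuang Wang, Lin Yang, Yu-Zhen Janice Chen, Xutong Liu, Mohammad Hajiesmaili, Don Towsley, and John C. S. Lui. Exploration for free: How does reward heterogeneity improve regret in cooperative multi-agent bandits? In *Uncertainty in Artificial Intelligence*, pages 2192–2202. PMLR, 2023.

Weiqiang Wu, Jing Yang, and Cong Shen. Stochastic linear contextual bandits with diverse contexts. In *International Conference on Artificial Intelligence and Statistics*, 2020.

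## Appendix A. Proofs of the lemmas and theorems

**Proof of Lemma 3.** Evaluate all quantities at the $\ell$th arrival of agent $j$. Since $\ell\ge r$, the event $V_r$ gives, for every arm $b$ and whenever the estimate in question is defined,
$$|\overline X^{(j)}_b-\mu^{(j)}_b|\le c\delta+w^{(j)}_b,$$
$$|\widehat X^{(j)}_b-\mu^{(j)}_b|\le\sum_{i\in E}|a_i|\Big(\delta+\sqrt{\log(r/d)/N^{(i)}_b}\Big)\le c\delta+\widehat w^{(j)}_b .$$
Hence the index of $m_j^*$ is at least $\mu^{(j)}_{m_j^*}-c\delta$.

By hypothesis and (6), one of the two widths of arm $m$ is at most $c\sqrt{(\log n)/r}<c\delta$. So the index of $m$ is less than $\mu^{(j)}_m+3c\delta$. Since $m$ has the largest index, $\mu^{(j)}_{m_j^*}-\mu^{(j)}_m<4c\delta=\Delta$, which forces $m=m_j^*$. ∎

**Proof of Lemma 4.** Every agent $i$ completes its first $q=|M|r+1$ pulls before the $n$th pull of $j$. For $i=j$ this holds because $q<n$. Some arm occurs at least $r+1$ times among these $q$ pulls. When $i$ pulls that arm for the $(r+1)$th time, it has $r$ samples of the arm, and its arrival number lies between $r+1$ and $q$. By Lemma 3, the arm is $m_i^*$.

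By (3), every arm $m$ has therefore been pulled at least $r$ times by each of $d+1$ agents before the $n$th pull of $j$. An agent with fewer than $r$ pulls of $m$ is then not a leader. So $\widehat N^{(j)}_m\ge r$ for every $m$, and Lemma 3 with $\ell=n$ gives $m_j(n)=m_j^*$. ∎

**Proof of Theorem 5.** Put
$$u:=\max_{i\in A}E\big[e^{\lambda Y_1^{(i)}}\big]\in(1,\infty),\qquad v:=E\big[e^{-\lambda Y_1^{(j)}}\big]<1.$$
For $i\ne j$, Markov's inequality and independence give
$$P\big(S^{(i)}_q\ge S^{(j)}_n\big)\le E\big[e^{\lambda(S^{(i)}_q-S^{(j)}_n)}\big]\le u^qv^n.$$
Choose $0<\kappa<1/|M|$ so small that $\rho:=u^{|M|\kappa}v<1$, and take $r=\lfloor\kappa n\rfloor$. For all large $n$, condition (6) holds, so Lemmas 4 and 2 give
$$P\big(m_j(n)\ne m_j^*\big)\le P(V_r^c)+|A|\,u\,\rho^n=O\big(n^{-1/(2\sigma^2)}\big).$$
This is (7). For every $T$, the expected regret is at most the largest gap times $\sum_{n\ge1}P(m_j(n)\ne m_j^*)$, and (8) follows.

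Finally, multiplying the widths by $2\sigma$ produces the same decisions as dividing all rewards by $2\sigma$. The divided rewards have proxy variance $1/4$, so (8) applies to them. ∎

This completes the proof of the main theorem. The remaining two proofs concern the side statements.

**Proof of Theorem 1.** Each $|A_m|$ is binomial with mean $\nu=|A|/|M|$. The hypothesis gives
$$\frac{\nu-d}{\nu}\ge\frac{\eta}{1+\eta},\qquad \nu-d\ge\frac{2(1+\eta)}{\eta}\log\frac{|M|}{\epsilon}.$$
Chernoff's lower tail bound for the binomial distribution yields $P(|A_m|\le d)\le e^{-(\nu-d)^2/(2\nu)}\le\epsilon/|M|$. Sum over $m$. ∎

**Proof of Proposition 6.** Fix an agent $j$ and an arm $m\ne m_j^*$. By the strong law of large numbers, there is a constant $H$ such that, with probability at least $1/2$, $|\overline X^{(i)}_{m,s}-\mu^{(i)}_m|\le H$ for all $i$ and $s$. On this event, agent $j$'s index for $m$ never falls below $\mu^{(j)}_m-cH$. The event
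$$X^{(j)}_{m_j^*,1}<\mu^{(j)}_m-cH-\sqrt{\log n}$$
is independent of it, and has Gaussian tail probability $p_n=n^{-1/(2\sigma^2)+o(1)}$.

Suppose both events occur. After one pull of $m_j^*$, agent $j$'s index for that arm is at most $X^{(j)}_{m_j^*,1}+\sqrt{\log n}$ through its $n$th arrival, which is below its index for $m$. So with probability at least $p_n/2$, at most one of the first $n$ pulls of $j$ is optimal.

In that case pull $n-1$ or pull $n$ is non-optimal, which rules out the $O(1/n^2)$ rate for $\sigma^2>1/4$. By monotone convergence, we also have $\sup_TE[Regret^{(j)}(T)]\ge\Delta(n-1)p_n/2$ for every $n$. The right side tends to infinity for $\sigma^2>1/2$. ∎
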